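# A Noise-Rank Law for the Bandwidth of Exact Distributed Kalman Filtering with Private Sensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how many real numbers a sensor network must exchange to reproduce the centralized Kalman filter exactly, when an estimate is reported every $\tau$ samples. The $n$-dimensional system is linear and Gaussian, with invertible transition matrices and process noise of rank $q$. The measurement matrices vary freely in time and are known only to their own nodes, and the network takes at least three scalar measurements per sample. Messages may be nonlinear and interactive, but must be twice continuously differentiable on some open set of data.

A closed-form lower bound is proven for every cut of the network. It holds even if only one entry of the estimate is requested and unlimited delay is allowed. For long reporting intervals, it amounts to $\min\{q,\mu\}$ rows of the information matrix and vector per sample, where $\mu$ is the smaller number of scalar measurements on the two sides of the cut. A causal square-root filter with partial information exchange attains the bound on all links of any tree simultaneously. It also minimizes the total point-to-point traffic on every connected graph if each node takes at least $q+(n-q)/\tau$ scalar measurements per sample.

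## I. Introduction

A distributed estimator should use little bandwidth, and it should agree with the centralized Kalman filter (CKF). These aims conflict most strongly when the sensors move, because each node then holds a new information matrix at every sample, in addition to a new measurement.

One line of work shortens the messages. Partial diffusion transmits selected entries of the local estimates [1], and the filter in [2] exchanges a vector whose dimension is the rank of the total output matrix. Jeon and He [3] introduced entry selection into the information-weighted consensus filter of [4], aiming at both reduced bandwidth and convergence to the CKF. Their selection cycles through the rows of the information matrix, so each message is shorter but every row is still exchanged at every sample. This leaves open which rows have to be exchanged at all.

A second line of work fuses less often. Classical track fusion is exact if it is performed at every sample or if there is no process noise [5]. Otherwise, exactness has been obtained by assuming that all sensor models are known everywhere [6], by fusing the information matrices at every sample [7], or by transmitting densities of the accumulated states [8].

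Lower bounds for real-valued messages go back to Abelson [9], who used the rank of a mixed Hessian. For an entry of the inverse of a sum of two $n\times n$ matrices, that method gives only order $n$. Luo and Tsitsiklis [10] obtained order $n^2$ for a restricted class of protocols, and they studied one-way data fusion in [11]. Related bounds concern the computation of a QR factor [12] and the bit complexity of linear systems [13]. These results are static. They do not describe how the cost of filtering depends on the dynamics or on the reporting rate.

In this note, that dependence is found exactly for smooth protocols and freely varying private sensor models. The first $\ell$ rows of a symmetric information matrix and of its information vector contain

$$d(\ell)=\tfrac12\,\ell\,(2n-\ell+3)$$

distinct numbers. Define

$$B(m)=(\tau-1)\,d(\min\{m,q\})+d\big(\min\{n,\ \tau m-(\tau-1)\min\{m,q\}\}\big). \tag{1}$$

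Suppose that every node must obtain $r$ entries of the centralized estimate once every $\tau$ samples. Under the assumptions of Section II, the following statements are proven.

1. If the two sides of a cut take $\mu$ and at least $\mu$ scalar measurements per sample, then at least $B(\mu)+r$ numbers per report must cross the cut. Neither interaction nor joint processing of many reports lowers this count.
2. A causal filter attains this count on every link of a tree. Between reports, it transmits only rows on which the process noise acts.
3. If each of the $N$ nodes takes at least $q+(n-q)/\tau$ scalar measurements per sample, the minimum total point-to-point traffic on any connected graph is $(N-1)(B(n)+r)$ per report.

The filter is assembled from standard tools, namely square-root information arrays [14] and QR reduction along a tree [12]. Its new feature is the rule for withholding rows. The lower bound starts from Abelson's tangent-space argument and adds a second constraint: the order in which messages are sent forces certain products of undetected perturbations to be nilpotent.

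Section II defines the problem and Section III presents the filter. Section IV proves its exactness and stability. Section V proves the lower bounds, Section VI evaluates them, and Section VII concludes.

## II. Problem Formulation

The network is a connected undirected graph with node set $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. The state $x_t\in\mathbb R^n$ and the measurements $y^i_t\in\mathbb R^{m^i}$ satisfy

$$x_{t+1}=A_tx_t+\Gamma_tw_t,\qquad y^i_t=C^i_tx_t+v^i_t. \tag{2}$$

For $S\subseteq\mathcal N$, write $\bar S=\mathcal N\setminus S$ and $m_S=\sum_{i\in S}m^i$. Let $M=m_{\mathcal N}$.

**Assumption II.1 (System and Sensors).**

- **A1.** The vectors $x_1,w_t,v^i_t$ are independent and Gaussian. The covariance of $x_1$ is positive definite. The noises have zero mean and identity covariance.
- **A2.** Each $A_t$ is invertible, and each $\Gamma_t\in\mathbb R^{n\times q}$ has rank $q$, where $0\le q\le n$. These matrices and the law of $x_1$ are known to all nodes.
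- **A3.** The data $(C^i_t,y^i_t)$ are known only to node $i$, and all their entries are free variables. Moreover, $m^i\ge1$ and $M\ge3$.

A general positive definite measurement covariance is reduced to A1 by local whitening. The condition $M\ge3$ excludes only a network of two scalar sensors.

The horizon consists of $K$ windows of $\tau$ samples each. The *report* of window $p$ is the conditional mean of $r$ prescribed linear functions of the states in that window, given all measurements up to time $p\tau$. These functions are linearly independent as random variables, and one of them depends on $x_{p\tau}$ alone. Examples are:

- one entry of $\hat x_{p\tau|p\tau}$, with $r=1$;
- the whole estimate $\hat x_{p\tau|p\tau}$, with $r=n$;
- the smoothed trajectory of the window, with $r=n+(\tau-1)q$.

A *protocol* is a finite sequence of real messages $\sigma_1,\dots,\sigma_k$, each sent over one link. A message is a function of the sender's data and of the messages that the sender has already received. The outputs of a node are formed in the same way. These functions may use the node's data for the entire horizon, so arbitrary delay and batching are allowed.

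A protocol is *exact* if there is a nonempty open set of data on which:

- the sequence of senders and receivers is fixed;
- the message and output functions are $C^2$;
- every node outputs all $K$ reports.

Some regularity is needed, since a discontinuous encoding can pack many real numbers into one. The definition covers any correct algorithm that uses a bounded number of arithmetic operations, square roots and comparisons. Such an algorithm is semialgebraic, so it is smooth and has a fixed schedule near almost every input. In particular, pivoting and data-dependent entry selection are covered.

## III. Square-Root Filter with Partial Information Exchange

### A. Benchmark: CKF

Consider one window and number its samples $1,\dots,\tau$. Its trajectory is parametrized by

$$\zeta=(x_1,w_1,\dots,w_{\tau-1})\in\mathbb R^\nu,\qquad \nu=n+(\tau-1)q,\qquad x_t=X_t\zeta .$$

By A2, each $X_t$ is surjective and $\bigcap_t\ker X_t=\{0\}$.

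Given the earlier windows, $\zeta$ is Gaussian with an information pair $(Z_0,b_0)$ that depends rationally on their data. Here $Z_0=\operatorname{diag}(\Omega_{1|0},I)>0$, where $\Omega_{1|0}$ is the predicted information matrix of the CKF. The contribution of a set $S$ of nodes is

$$Z^S=\sum_{i\in S}\sum_{t}X_t^T(C^i_t)^TC^i_tX_t,\qquad b^S=\sum_{i\in S}\sum_tX_t^T(C^i_t)^Ty^i_t .$$

This pair is equivalent to the function $\sum_{i\in S}\sum_t\|C^i_tx_t-y^i_t\|^2$ of $\zeta$, taken modulo constants. The centralized estimate is

$$\hat\zeta=Z^{-1}b,\qquad Z=Z_0+Z^{\mathcal N},\qquad b=b_0+b^{\mathcal N}. \tag{3}$$

The report is $E\hat\zeta$ for a known matrix $E\in\mathbb R^{r\times\nu}$ of rank $r$.

### B. Design of the Filter

Choose an invertible matrix $J_t$ whose first $q$ columns are $A_t^{-1}\Gamma_t$, and replace $x_t$ by $J_t^{-1}x_t$. This change of coordinates is known to all nodes and does not affect any message count. With the transformed matrices again denoted by $A_t$, the dynamics becomes

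$$x_{t+1}=A_t\left(x_t+\begin{bmatrix}w_t\\0\end{bmatrix}\right). \tag{4}$$

These coordinates are used from now on.

An *array* $[R\ \ s]$ at time $t$ has $n+1$ columns and represents the function $\|Rx_t-s\|^2$. An upper trapezoidal array with $\ell\le n$ rows has $d(\ell)$ free entries. If the first $q$ columns of $R$ vanish, then (4) gives

$$Rx_t=RA_t^{-1}x_{t+1}. \tag{5}$$

Such rows can therefore be withheld until the next sample without any loss.

Fix a spanning tree. Root it at a weighted centroid, so that the subtree $S$ of every other node satisfies $m_S\le M/2$. The filter is given in Table I.

**Table I. Square-Root Filter with Partial Information Exchange**

| Step | Operation at sample $t$, proceeding from the leaves to the root |
|---|---|
| Correction | Each non-root node stacks its retained rows, $[C^i_t\ \ y^i_t]$, and the arrays received from its children. It makes the stack upper trapezoidal by an orthogonal transformation and deletes all rows after the $n$th. |
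| Exchange | Between reports, the node sends its first $q$ rows to its parent, or all rows if it has fewer. At a reporting time, it sends all rows. |
| Prediction | The node retains the unsent rows $[R\ \ s]$ in the form $[RA_t^{-1}\ \ s]$. |
| Root | The root runs a Kalman filter, treating its own rows and the received rows as independent measurements of $x_t$ with unit noise variance. It also runs a smoother if the report involves earlier states. |
| Report | At a reporting time, the root sends the $r$ reported numbers down the tree. |

The transmitted rows determine the first $q$ rows of the local information pair $R^T[R\ \ s]$. In the terminology of [3], the entry selection matrix between reports is the fixed matrix $\operatorname{diag}(I_q,0)$.

## IV. Equivalence to the Centralized Filter and Stability

**Theorem IV.1 (Exactness, Traffic and Stability).** Under Assumption II.1, the filter in Table I gives every node the centralized reports. The link above a subtree $S$ carries at most $B(m_S)+r$ numbers per window.

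Suppose also that the report contains $\hat x_{p\tau|p\tau}$ and that each node predicts from its latest report. If $A_t$, $\Gamma_t$ and the CKF error covariance are bounded in the original coordinates, then the error of every node is bounded in mean square.

*Proof.* Consider the sum of the functions represented by all rows of the current window, including those already delivered to the root. Orthogonal transformations preserve this sum, and so does prediction, by (5). A deleted row has zero coefficients on $x_t$ and contributes only a constant.

At a reporting time no row is retained. The root has then processed the function $\sum_{i,t}\|C^i_tx_t-y^i_t\|^2$ up to a constant. By induction on the windows, its posterior is the centralized posterior (3).

The traffic is counted by induction from the leaves. Let $S$ be the subtree of node $i$.

If $m_S\le q$, no node of $S$ retains a row. Node $i$ sends $m_S$ rows at every sample, which makes $\tau d(m_S)=B(m_S)$ numbers per window.

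If $m_S>q$, then between reports node $i$ stacks at least $m^i+\sum_{S'}\min\{q,m_{S'}\}\ge q$ rows, where $S'$ ranges over the subtrees of its children. It therefore sends $q$ rows at each of the first $\tau-1$ samples. At the last sample, at most $\tau m_S-(\tau-1)q$ rows remain in $S$, and at most $n$ are sent. This makes at most $B(m_S)$ numbers.

In both cases the report adds $r$ numbers. Finally, the error covariance of a node is a CKF covariance propagated through at most $\tau-1$ prediction steps, so it is bounded. ∎

**Remark IV.2 (Consensus Form).** The same selection can be used without a root. Let $\Omega_{1\cdot}$ and $b_1$ be the first $q$ rows of an information pair $(\Omega,b)$ for $x_t$, and let $\Omega_{11}$ be the leading $q\times q$ block. For (4), prediction is

$$\Omega^+=A_t^{-T}\big(\Omega-\Omega_{1\cdot}^T(I+\Omega_{11})^{-1}\Omega_{1\cdot}\big)A_t^{-1},\qquad b^+=A_t^{-T}\big(b-\Omega_{1\cdot}^T(I+\Omega_{11})^{-1}b_1\big).$$

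When the first $q$ rows are fixed, this map is affine in the remaining entries. Hence it commutes with averaging over nodes that agree on those rows.

Let every node start from the prior and add $N$ times its local correction at each sample. Let the nodes average only the first $q$ rows and their symmetric columns between reports, and all entries at reporting times. With exact averaging, the network average is always the CKF pair, and every node holds that pair at reporting times.

## V. Minimum Bandwidth Analysis

Assumption II.1 holds throughout this section. A property is *generic* if it holds outside a proper algebraic subset of the inputs. Since $Z>0$, the quantities in (3) are rational functions without real poles. A rank attained at one input by a matrix of such functions is attained or exceeded generically.

### A. Dimension of the Local Information

The first step is to count the degrees of freedom that a group of sensors contributes to one window.

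**Lemma V.1 (Dimension of the Likelihood Family).** The map from the window data of $S$ to $(Z^S,b^S)$ has Jacobian rank at most $B(m_S)$, with equality generically.

*Proof.* Write $m=m_S$. Put $\ell_t=\min\{m,q\}$ for $t<\tau$, and $\ell_\tau=\min\{n,\tau m-(\tau-1)\min\{m,q\}\}$. Consider the functions

$$\sum_{t=1}^\tau\|R_tx_t-s_t\|^2, \tag{6}$$

where $[R_t\ \ s_t]$ is upper trapezoidal with $\ell_t$ rows. They have $B(m)$ parameters. Applying Table I at one node that holds all the data of $S$ shows that every pair $(Z^S,b^S)$ comes from a function (6).

Conversely, every function (6) is produced by data with $m$ rows per sample. This is immediate if $m\le q$. If $m>q$, work backward in time. Suppose that the array at time $t+1$ has at most $m+t(m-q)$ rows, which is true for $t+1=\tau$. Rotate it so that all rows after the $q$th annihilate $\Gamma_t$. Such a row $c^T$ satisfies $c^Tx_{t+1}=c^TA_tx_t$, so the rows after the $m$th can be moved to time $t$. The array at time $t$ then has at most

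$$q+t(m-q)=m+(t-1)(m-q)$$

rows. At the end, every array has at most $m$ rows and can be padded with zeros.

Next, (6) modulo constants determines its arrays whenever their diagonals are positive. Let $x'_t$ be the first $q$ entries of $x_t$. By (4), the other entries of $x_t$ are linear functions of $x_{t+1}$. Thus $(x'_1,\dots,x'_{\tau-1},x_\tau)$ are linear coordinates for $\zeta$, and $x'_1$ occurs only in the first term of (6).

Differentiation with respect to $x'_1$ gives the first $q$ rows of $R_1^T[R_1\ \ s_1]$. Since $\ell_1\le q$, the Cholesky recursion recovers $[R_1\ \ s_1]$. Subtract this term and repeat, using all $n$ rows at time $\tau$.

The image of the map is therefore a semialgebraic set of dimension $B(m)$. The dimension of the image of a polynomial map equals its maximal Jacobian rank [15], which proves the lemma. ∎

A report may reveal only a small part of $\hat\zeta$. To handle this, an adjoint variable is introduced. Give node $i$ an auxiliary input $e^i\in\mathbb R^r$ in each window, which the protocol ignores. Set

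$$e^S=\sum_{i\in S}e^i,\qquad u=Z^{-1}E^Te^{\mathcal N},\qquad z=(\hat\zeta,u)\in\mathbb R^{2\nu}.$$

Let $\mathcal L^S$ be the space of first-order variations $\theta=(Z',b',e')$ of $(Z^S,b^S,e^S)$ that the inputs of $S$ can produce. With the earlier windows fixed, $\theta$ changes $z$ at the rate

$$V\theta=\big(Z^{-1}(b'-Z'\hat\zeta),\ Z^{-1}(E^Te'-Z'u)\big). \tag{7}$$

Two symmetric bilinear forms are used:

$$\langle(a,c),(\tilde a,\tilde c)\rangle=a^TZ\tilde c+c^TZ\tilde a,\qquad \beta(\theta,\tilde\theta)=\operatorname{tr}(Z^{-1}Z'Z^{-1}\tilde Z').$$

The first is nondegenerate on $\mathbb R^{2\nu}$. The second is positive definite on $\ker V$. Indeed, $\beta(\theta,\theta)=\|Z^{-1/2}Z'Z^{-1/2}\|_F^2$, and $Z'=0$ together with $V\theta=0$ forces $b'=0$ and $e'=0$.

**Lemma V.2 (Generic Position).** The following properties hold generically in each window, for every nonempty $S$.

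1. $\dim\mathcal L^S=B(m_S)+r$.
2. If $m_S\ge2$, then $V\mathcal L^S=\mathbb R^{2\nu}$.
3. If $m_S\le m_{\bar S}$, then no nonzero element of $\mathcal L^S\cap\ker V$ is $\beta$-orthogonal to $\mathcal L^{\bar S}\cap\ker V$.

*Proof.* Property 1 follows from Lemma V.1.

For property 2, it suffices to find one suitable input. Choose $e^{\mathcal N}$ so that $E^Te^{\mathcal N}=X_\tau^Tc$ with $c\ne0$. If all measurement matrices of the window vanish, then $u_t:=X_tu$ equals

$$u_t^\circ=X_tZ_0^{-1}X_\tau^Tc=(X_tZ_0^{-1}X_t^T)(A_{\tau-1}\cdots A_t)^Tc\neq0 .$$

Choose the stacked data $(C_t,y_t)$ of $S$ so that $y_t$ and $C_tu_t^\circ$ are linearly independent for every $t$. Give the other nodes arbitrary data. Now multiply all measurement matrices of the window by a small $\epsilon\ne0$, and let $C_t$ denote the scaled matrix. By continuity, the vectors

$$\rho_t=y_t-C_tX_t\hat\zeta,\qquad g_t=C_tu_t$$

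are linearly independent.

A variation $(C',y')$ at sample $t$ gives $V\theta=(Z^{-1}X_t^Th_1,\,-Z^{-1}X_t^Th_2)$, where

$$h_1=C'^T\rho_t+C_t^T(y'-C'X_t\hat\zeta),\qquad h_2=C'^Tg_t+C_t^TC'u_t .$$

Suppose that $a_1^Th_1+a_2^Th_2=0$ for all $(C',y')$. Varying $y'$ gives $C_ta_1=0$. Varying $C'$ then gives

$$\rho_ta_1^T+g_ta_2^T+(C_ta_2)u_t^T=0 .$$

Multiplication by $C_t^T$ on the right yields $g_t(C_ta_2)^T+(C_ta_2)g_t^T=0$, so $C_ta_2=0$. Independence of $\rho_t$ and $g_t$ now gives $a_1=a_2=0$. Thus $(h_1,h_2)$ ranges over $\mathbb R^{2n}$. The ranges of the matrices $X_t^T$ span $\mathbb R^\nu$, so property 2 follows.

For property 3, note that $m_{\bar S}\ge2$ because $M\ge3$. Define a linear map on $\mathcal L^S\times\mathbb R^{2\nu}$ by

$$\Psi(\theta,v)=\Big(V\theta,\ \big[\tilde\theta\in\mathcal L^{\bar S}\mapsto\beta(\theta,\tilde\theta)+\langle v,V\tilde\theta\rangle\big]\Big).$$

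Consider the linear family of inputs in which the data of $S$ duplicate $m_S$ rows of the data of $\bar S$ at every sample. The construction above is possible within this family. Hence some member satisfies both property 1 for $S$ and property 2 for $\bar S$. At that input, $\mathcal L^S\subseteq\mathcal L^{\bar S}$. If $\Psi(\theta,v)=0$ there, taking $\tilde\theta=\theta$ gives $\theta=0$, and property 2 then gives $v=0$.

When variations are written in input coordinates, $\Psi$ is a rational matrix function. It has the largest possible rank, $B(m_S)+r+2\nu$, at the input just constructed. Therefore $\Psi$ is generically injective.

If $\theta\in\mathcal L^S\cap\ker V$ is $\beta$-orthogonal to $\mathcal L^{\bar S}\cap\ker V$, then $\beta(\theta,\cdot)$ on $\mathcal L^{\bar S}$ factors through $V$. Thus $\Psi(\theta,v)=0$ for some $v$, and $\theta=0$. ∎

### B. Perturbations Left Undetected by a Protocol

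The second step is to constrain the perturbations that an exact protocol can fail to communicate.

Fix such a protocol. Let $\alpha^S$ be the inputs of $S$ over all windows, and let $\partial_\xi$ denote differentiation in the direction $\xi$. For a nonempty proper subset $S$, let $\mathcal T^S_j$ consist of the directions $\xi$ that vary only $\alpha^S$ and satisfy $\partial_\xi\sigma_h=0$ for every message $\sigma_h$, $h\le j$, that crosses the cut. Let $\mathcal T^{S,p}_j$ be the subspace of directions that vanish on the windows before $p$. In window $p$, write $\theta_\xi=(Z_\xi,b_\xi,e_\xi)\in\mathcal L^S$ for the variation produced by $\xi$.

After the messages internal to $S$ are substituted, each message leaving $S$ is a $C^2$ function $\phi_h$ of $\alpha^S$ and the earlier messages across the cut. Four facts follow.

- **F1.** By induction on $j$, $\mathcal T^S_j$ is the common kernel of the partial differentials $\partial\phi_h/\partial\alpha^S$ with $h\le j$. It changes only when a message leaves $S$, and then loses at most one dimension.
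- **F2.** Let $\xi$ be a $C^1$ field with values in $\mathcal T^{S,p}_j$, and let $\eta\in\mathcal T^{\bar S}_j$. Then $\partial_\eta\xi\in\mathcal T^{S,p}_j$. To see this, differentiate $(\partial\phi_h/\partial\alpha^S)\xi=0$ and note that all arguments of $\phi_h$ have zero derivative along $\eta$. Also, $\partial_\eta\theta_\xi=\theta_{\partial_\eta\xi}$, because $\eta$ does not vary $\alpha^S$.
- **F3.** A direction in $\mathcal T^{\{i\}}_j$ annihilates all of $\sigma_1,\dots,\sigma_j$, by induction. Hence $\mathcal T^{\{i\}}_j\subseteq\mathcal T^S_j$ for $i\in S$.
- **F4.** Every report has zero derivative along $\mathcal T^S_k$, because the nodes of $\bar S$ compute it.

Shrink the open set of inputs so that Lemma V.2 holds. Shrink it further so that all the spaces above, and their intersections with $\{\xi:\partial_\xi z=0\}$ for each window, have constant dimension. This is possible because they are kernels of finitely many $C^1$ matrix functions. Every vector in one of these spaces then extends locally to a $C^1$ field with values in that space.

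Fix an input in this set. For window $p$, define

$$\mathcal U^S_p=\{\theta_\xi:\xi\in\mathcal T^{S,p}_k\}\subseteq\mathcal L^S_p .$$

The window index is omitted when only one window is involved.

**Lemma V.3 (Two Orthogonality Relations).** In every window $p$ and for every cut:

1. $\langle V\theta,\partial_\eta z\rangle=0$ for all $\theta\in\mathcal U^S$ and all $\eta\in\mathcal T^{\bar S}_k$;
2. $\mathcal U^S\cap\ker V$ and $\mathcal U^{\bar S}\cap\ker V$ are $\beta$-orthogonal.

*Proof.* The first relation is a form of Abelson's mixed-Hessian argument [9]. For $\xi\in\mathcal T^{S,p}_k$, F4 gives $E\,\partial_\xi\hat\zeta=0$. Multiplying by $(e^{\mathcal N})^T$ and using (7) gives

$$u^T(b_\xi-Z_\xi\hat\zeta)=0. \tag{8}$$

Extend $\xi$ to a field and differentiate (8) along $\eta$. The terms containing $\partial_\eta\xi$ vanish, by F2 and (8). Hence

$$(\partial_\eta u)^T(b_\xi-Z_\xi\hat\zeta)-u^TZ_\xi\,\partial_\eta\hat\zeta=0 .$$

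By F4, $e_\xi^TE\,\partial_\eta\hat\zeta=0$ as well. The sum of these two identities is $\langle V\theta_\xi,\partial_\eta z\rangle=0$.

For the second relation, assume by symmetry that $m_{\bar S}\ge2$. Put

$$\mathcal A_j=\{\partial_\xi z:\xi\in\mathcal T^{S,p}_j\},\qquad \mathcal B_j=\{\partial_\eta z:\eta\in\mathcal T^{\bar S,p}_j\}.$$

Lemma V.2 gives $\mathcal B_0=\mathbb R^{2\nu}$, and the first relation gives $\langle\mathcal A_k,\mathcal B_k\rangle=0$.

Take $\xi\in\mathcal T^{S,p}_k$ and $\eta\in\mathcal T^{\bar S,p}_k$ with $\partial_\xi z=\partial_\eta z=0$. Define

$$\Phi_\xi=\operatorname{diag}(Z^{-1}Z_\xi,\ Z^{-1}Z_\xi),$$

and define $\Phi_\eta$ in the same way. Both operators are self-adjoint for $\langle\cdot,\cdot\rangle$.

Extend $\xi$ to a field in $\mathcal T^{S,p}_k$ with $\partial_\xi z\equiv0$. By (7), this means

$$b_\xi=Z_\xi\hat\zeta,\qquad E^Te_\xi=Z_\xi u .$$

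Differentiate these identities along any $\gamma\in\mathcal T^{\bar S,p}_j$. The result is

$$V\theta_{\partial_\gamma\xi}=\Phi_\xi\,\partial_\gamma z .$$

The left side lies in $\mathcal A_j$, by F2. The same argument applies to $\eta$, so

$$\Phi_\xi\mathcal B_j\subseteq\mathcal A_j,\qquad\Phi_\eta\mathcal A_j\subseteq\mathcal B_j\qquad(0\le j\le k). \tag{9}$$

Each message has only one sender. By F1, for every $j$ either $\mathcal A_j=\mathcal A_{j-1}$ or $\mathcal B_j=\mathcal B_{j-1}$. In both cases, (9) gives

$$\Phi_\eta\Phi_\xi\,\mathcal B_{j-1}\subseteq\mathcal B_j .$$

Therefore the range of $(\Phi_\eta\Phi_\xi)^k$ lies in $\mathcal B_k$. By (9), the range of $(\Phi_\xi\Phi_\eta)^{k+1}$ lies in $\mathcal A_k$. For all $v$ and $v'$,

$$\langle(\Phi_\xi\Phi_\eta)^{2k+1}v,v'\rangle=\langle(\Phi_\xi\Phi_\eta)^{k+1}v,\ (\Phi_\eta\Phi_\xi)^kv'\rangle=0 .$$

Thus $\Phi_\xi\Phi_\eta$ is nilpotent. Its trace, which equals $2\beta(\theta_\xi,\theta_\eta)$, is zero. ∎

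To combine the windows, identify $\mathcal T^{S,p}_k/\mathcal T^{S,p+1}_k$ with a subspace of the input directions of $S$ in window $p$. The codimensions of these $K$ subspaces add up to the codimension of $\mathcal T^S_k$ among all input directions of $S$. The map $\xi\mapsto\theta_\xi$ is onto $\mathcal L^S_p$, so it cannot increase codimension. Hence

$$\operatorname{codim}\mathcal T^S_k\ \ge\ \sum_{p=1}^K\big(\dim\mathcal L^S_p-\dim\mathcal U^S_p\big). \tag{10}$$

### C. Bandwidth of a Cut

**Theorem V.4 (Noise-Rank Law).** Let Assumption II.1 hold, let $S$ be a nonempty proper set of nodes, and put $\mu=\min\{m_S,m_{\bar S}\}$. Every exact protocol sends at least

$$K\,\big(B(\mu)+r\big)$$

numbers between $S$ and $\bar S$, counting both directions. If the network is a tree, the filter in Table I attains this bound on all links simultaneously.

*Proof.* Assume $m_S=\mu$ and fix a window. By Lemma V.3(2) and Lemma V.2(3), the form $\beta$ embeds $\mathcal U^S\cap\ker V$ in the dual of

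$$(\mathcal L^{\bar S}\cap\ker V)\big/(\mathcal U^{\bar S}\cap\ker V).$$

Since $V\mathcal L^{\bar S}=\mathbb R^{2\nu}$, it follows that

$$\dim(\mathcal U^S\cap\ker V)+\dim(\mathcal U^{\bar S}\cap\ker V)\le\dim\mathcal L^{\bar S}-2\nu .$$

Lemma V.3(1) gives $\dim V\mathcal U^S+\dim V\mathcal U^{\bar S}\le2\nu$. Adding the two inequalities yields

$$\dim\mathcal U^S+\dim\mathcal U^{\bar S}\le\dim\mathcal L^{\bar S}.$$

By F1, the number of messages across the cut is at least $\operatorname{codim}\mathcal T^S_k+\operatorname{codim}\mathcal T^{\bar S}_k$. By (10) and the last inequality, this is at least

$$\sum_p\dim\mathcal L^S_p=K(B(\mu)+r).$$

On a tree, the choice of root ensures that $m_S=\mu$ for the subtree below each link. Theorem IV.1 then gives the matching upper bound. ∎

### D. Total Traffic on an Arbitrary Graph

On a graph with cycles, cut bounds alone do not determine the total traffic. Messages that only forward earlier information must also be counted.

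**Theorem V.5 (Minimum Total Traffic).** Under Assumption II.1, every exact protocol satisfies

$$k\ \ge\ K\Big(\sum_{i=1}^NB(m^i)-B(M)+(N-1)r\Big). \tag{11}$$

If $m^i\ge q+(n-q)/\tau$ for all $i$, the minimum on every connected graph is

$$K(N-1)\big[(\tau-1)\,d(q)+d(n)+r\big],$$

and the filter in Table I attains it with any spanning tree.

*Proof.* Write $\mathcal T^i_j$ and $\mathcal U^i_p$ for the spaces of the set $\{i\}$, and put $\mathcal V^i_p=V\mathcal U^i_p$.

By F3 and Lemma V.3(2), the spaces $\mathcal U^i_p\cap\ker V$ are pairwise orthogonal for the positive definite form $\beta$. They lie in $\mathcal L^{\mathcal N}_p\cap\ker V$. Lemma V.2 therefore gives

$$\sum_i\big(\dim\mathcal U^i_p-\dim\mathcal V^i_p\big)\le B(M)+r-2\nu. \tag{12}$$

Let $\Lambda_p=\sum_i\mathcal V^i_p$ and $\Lambda=\bigoplus_p\Lambda_p$. Each $\lambda\in\Lambda$ acts on input directions by

$$\lambda(\eta)=\sum_p\langle\lambda_p,\partial_\eta z_p\rangle .$$

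For a space $\mathcal T$ of directions, let $\mathcal T^\circ$ be its annihilator in $\Lambda$. Call a message $\sigma_j$ from $i'$ to $i$:

- *new* if $\mathcal T^{i'}_j\ne\mathcal T^{i'}_{j-1}$;
- *informative* if $(\mathcal T^{\mathcal N\setminus i}_j)^\circ\ne(\mathcal T^{\mathcal N\setminus i}_{j-1})^\circ$.

*New messages.* By F1 and (10), their number is at least

$$\sum_{p,i}\big(B(m^i)+r-\dim\mathcal U^i_p\big). \tag{13}$$

*Informative messages.* The space $(\mathcal T^{\mathcal N\setminus i}_j)^\circ$ grows only when node $i$ receives a message, and then by at most one dimension. By Lemma V.3(1), it finally contains $\bigoplus_p\mathcal V^i_p$. Put

$$P^i_j=\bigcap_{h\ne i}(\mathcal T^h_j)^\circ .$$

Initially $(\mathcal T^{\mathcal N\setminus i}_0)^\circ=P^i_0$. The number of informative messages is therefore at least

$$\sum_{p,i}\dim\mathcal V^i_p-\sum_i\dim P^i_0. \tag{14}$$

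*Messages of both kinds.* Define

$$I_j=\bigcap_h(\mathcal T^h_j)^\circ,\qquad \pi_j=\dim I_j+\dim\sum_iP^i_j .$$

Both terms of $\pi_j$ are nondecreasing in $j$.

The quotients $P^i_j/I_j$ are linearly independent. Indeed, suppose that $\lambda^i\in P^i_j$ and $\sum_i\lambda^i\in I_j$. Every $\lambda^h$ with $h\ne i$ lies in $(\mathcal T^i_j)^\circ$, so $\lambda^i$ does too, and hence $\lambda^i\in I_j$. It follows that $\pi_j$ increases whenever some $P^i_j$ grows.

Suppose that $\sigma_j$, sent from $i'$ to $i$, is both new and informative. Choose $\lambda$ that annihilates $\mathcal T^{\mathcal N\setminus i}_j$ but not $\mathcal T^{\mathcal N\setminus i}_{j-1}$. On the latter space, $\lambda$ is a nonzero multiple of the differential of $\sigma_j$. That differential does not vanish on $\mathcal T^{i'}_{j-1}$, because the message is new. By F3, $\lambda\in P^i_j\setminus P^i_{j-1}$. Thus at most $\pi_k-\pi_0$ messages are of both kinds.

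To evaluate the endpoints, let $\lambda\in I_j$ have $\lambda_{p'}=0$ for all $p'>p$. Directions in $\mathcal T^{i,p}_j$ do not change $z_{p'}$ for $p'<p$. Hence $\lambda_p$ is orthogonal to $\partial_\xi z_p$ for all such directions $\xi$ and all $i$.

For $j=0$, these vectors span $\mathbb R^{2\nu}$, by Lemma V.2(2). Therefore $I_0=\{0\}$ and $\pi_0=\sum_i\dim P^i_0$.

For $j=k$, they span $\Lambda_p$. Therefore $\dim I_k\le\sum_p(2\nu-\dim\Lambda_p)$, and

$$\pi_k\le\dim I_k+\dim\Lambda\le2\nu K .$$

Add (13) and (14) and subtract $\pi_k-\pi_0$. The terms $\sum_i\dim P^i_0$ cancel, which leaves

$$k\ge\sum_{p,i}\big(B(m^i)+r-\dim\mathcal U^i_p+\dim\mathcal V^i_p\big)-2\nu K .$$

Substituting (12) proves (11).

If $m^i\ge q+(n-q)/\tau$ for all $i$, then $B(m_S)=(\tau-1)d(q)+d(n)$ for every nonempty $S$. In that case (11) equals the upper bound of Theorem IV.1, summed over the $N-1$ tree links. ∎

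## VI. Numerical Examples

### A. Settings

Consider a link of a tree network with at least $n$ scalar measurements on each side, and let the whole state be reported. Table II lists the minimum traffic $(B(n)+n)/\tau$ per sample. Its entries are evaluations of Theorem V.4, not simulation results.

**Table II. Minimum Number of Real Entries per Sample**

| Model | $n$ | $q$ | $\tau=1$ | $\tau=20$ | $\tau\to\infty$ |
|---|---|---|---|---|---|
| Planar target, full-rank noise | 4 | 4 | 18 | 14.2 | 14 |
| Planar target, piecewise constant acceleration noise | 4 | 2 | 18 | 9.45 | 9 |
| Spatial target with acceleration states | 9 | 3 | 63 | 28.8 | 27 |
| Spatial target and 100 constant parameters | 106 | 3 | 5883 | 596.25 | 318 |

### B. Results

As $\tau\to\infty$ with $r$ fixed, the cost of a tree link per sample tends to $d(\min\{q,\mu\})$. For fixed $q\ge1$, this is linear in $n$, whereas a full information matrix is quadratic in $n$.

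The limit is positive whenever $q\ge1$. Thus no exact protocol has a cost per report that stays bounded as reports become rare. This explains why the methods of [6] and [7] need either shared sensor models or a continuing exchange of information matrices. Requesting one entry of the estimate instead of all $n$ saves only $n-1$ numbers per report.

The theorem also shows that more accurate estimates can be cheaper. Suppose that $\mu\ge n$. Delivering all filtered estimates $\hat x_{t|t}$ costs $n(n+5)/2$ numbers per sample for every $q$, even with unlimited delay. Delivering the smoothed trajectory of each window costs $d(q)+q$ numbers per sample as $\tau\to\infty$. For $q=1$, the latter is only $n+2$.

## VII. Conclusion

The bandwidth needed to reproduce the CKF with smooth messages and freely varying private sensor models has been determined for every link of a tree. The minimum total traffic has been determined for every connected graph whose nodes each take at least $q+(n-q)/\tau$ scalar measurements per sample. An optimal filter exchanges at most $q$ rows between reports and defers the remaining information without loss.

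The results count real numbers and require exact agreement with the CKF. They do not bound the bit rate of approximate filters, and known structure in the measurement matrices can lower the cost. The case of two scalar sensors, and the exact total traffic on graphs with cycles when the nodes take fewer measurements, are not settled here.
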